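# NONDEGENERATE ENTIRE SOLUTIONS OF THE CONVEX ENVELOPE EQUATION ARE ENVELOPES WITH RESTRICTED SLOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find all entire viscosity solutions of Oberman's obstacle problem for the convex envelope, for any real-valued lower semicontinuous obstacle and with no growth assumption. On arbitrary open subsets of $\mathbb R^n$, we give necessary and sufficient conditions for one solution to lie below another, and deduce geometric criteria for uniqueness. The solutions in $\mathbb R^n$ that are affine on no line are value functions of penalized stochastic control problems.

## 1. INTRODUCTION

We classify the entire solutions of the obstacle problem for the convex envelope. Oberman [13, Theorem 2] proved that the convex envelope of $g:\mathbb R^n\to\mathbb R$ is a viscosity solution of

$$\max\{u(x)-g(x),\,-\lambda_1[u](x)\}=0, \tag{Ob}$$

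where $\lambda_1[u]$ denotes the least eigenvalue of $D^2u$. The envelope is never the only solution, since every affine function below $g$ is one. It is therefore natural to ask what the other solutions are, and what singles out the envelope.

We answer both questions for every lower semicontinuous $g$ (see §2). The convex functions below $g$ that are affine on some line are all solutions, and we call them degenerate. The remaining solutions are exactly the functions

$$u_U(x)=\sup\{\ell(x)\mid \ell \text{ affine},\ \ell\le g,\ D\ell\in U\}, \tag{RE}$$

one for each nonempty open convex set $U$ of slopes of affine minorants of $g$. When such sets exist, the largest gives the convex envelope. For instance, if $g$ is superlinear, then its envelope is the only superlinear solution. The proof also classifies the continuous convex solutions in a Hilbert space.

On an arbitrary open subset of $\mathbb R^n$, two solutions with the same boundary values can differ only if the set contains a half-infinite cylinder (see §3). No growth condition or boundary regularity is needed. This follows from an exact comparison principle, which also determines the sets on which uniqueness holds in several classes of solutions. Finally, in the control problem of [13], the set $U$ fixes a penalty for displacing the mean of the stopped process (see §4).

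The uniqueness results for (Ob) known to us concern bounded domains. Comparison under Dirichlet conditions is in [14], and it is used for bounded strictly convex domains in [12]. For the equation $\lambda_1[u]=0$, see [5, 10, 15]. In unbounded sets, there are Liouville theorems for truncated Laplacians [4], and maximum principles in cylinders for operators that are elliptic in prescribed directions [6]. Entire solutions have been classified for the classical obstacle problem [8] and for a Monge–Ampère obstacle problem [11], but these results do not cover (Ob).

Several ingredients are classical. Prescribing the set of slopes is the second boundary value problem for the Monge–Ampère equation [2]. Convexification with slopes in a convex body is used by Berman and Berndtsson [3, §2]. Behind Theorem 1 is the duality between exposed points and points of differentiability of the conjugate, together with the recovery of a convex set from its exposed points and directions, due to Straszewicz and Klee [16, §§18, 25]. The first step in the proof of Theorem 3 is a continuity argument of the kind used for the Tietze–Nakajima theorem [17].

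## 2. CLASSIFICATION OF THE ENTIRE SOLUTIONS

Let $H\neq\{0\}$ be a real Hilbert space, the main case being $H=\mathbb R^n$. For $\phi\in C^2$, put $\lambda_1[\phi](x)=\inf_{|\theta|=1}D^2\phi(x)\theta\cdot\theta$. Affine functions are understood to be continuous. Throughout, the obstacle $g$ is real-valued and lower semicontinuous.

**Definition 1.** Let $\Omega\subset H$ be open. A *subsolution* of (Ob) in $\Omega$ is a continuous, locally convex function $v\le g$. A *supersolution* is a lower semicontinuous function $w:\Omega\to\mathbb R$ such that, for every $\phi\in C^2$,

$$w(y)\ge g(y)\quad\text{whenever } w-\phi \text{ has a local minimum at } y \text{ and } \lambda_1[\phi](y)>0 .$$

A *solution* is a function with both properties.

For continuous functions in $\mathbb R^n$, these are the usual viscosity notions. Indeed, the viscosity inequality $-\lambda_1[v]\le0$ is equivalent to local convexity by [13, Theorem 1], whose proof is local; see also [1].

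In the rest of this section $\Omega=H$. Write

$$f^*(p)=\sup_x\{p\cdot x-f(x)\},\qquad P(f)=\{p\mid f^*(p)<\infty\}.$$

Thus $P(f)$ is the convex set of slopes of affine minorants of $f$, and (RE) reads

$$u_U(x)=\sup_{p\in U}\{p\cdot x-g^*(p)\}.$$

We use the following standard facts [9, Chapter I]. A proper lower semicontinuous convex function $f$ satisfies $f^{**}=f$, and is locally Lipschitz in the interior of the set where it is finite. If $U$ is nonempty, open and convex, then $\operatorname{int}\overline U=U$, and $[p_0,p)\subset U$ for $p_0\in U$, $p\in\overline U$. Taking limits along such segments shows that, for a convex $f$ which is finite on $U$,

$$\sup_{p\in U}\{p\cdot x-f(p)\}=\sup_{p\in\overline U}\{p\cdot x-f(p)\}. \tag{1}$$

Subsolutions exist exactly when $P(g)\ne\emptyset$, and then the largest one is the convex envelope $g^{**}$. Supersolutions are described by the next theorem, which we prove last.

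**Theorem 1.** *Every supersolution $w$ in $H$ satisfies*

$$w^*\le g^*\quad\text{in }\operatorname{int}P(w). \tag{2}$$

*Conversely, a subsolution that satisfies (2) is a solution.*

**Definition 2.** A continuous convex function $u:H\to\mathbb R$ is *degenerate* if $P(u)$ has empty interior.

In $\mathbb R^n$, this means that $u$ is affine on some line. Indeed, if $u$ is affine with slope $c$ on a line of direction $\theta$, then $P(u)\subset\{p\cdot\theta=c\}$. Conversely, a convex set with empty interior lies in such a hyperplane, and then $u=u^{**}$ gives $u(x+t\theta)=u(x)+ct$ for all $x$ and $t$.

**Theorem 2.** *The solutions of (Ob) in $H$ are precisely*

(i) *the degenerate subsolutions, and*

(ii) *the functions $u_U$, where $U$ is a nonempty open convex subset of $P(g)$.*

*Moreover, $\operatorname{int}P(u_U)=U$. Consequently $u_U\le u_V$ if and only if $U\subset V$.*

*Proof.* A subsolution $u$ satisfies $u^*\ge g^*$. By Theorem 1, it is a solution if and only if

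$$u^*=g^*\quad\text{in }\operatorname{int}P(u). \tag{3}$$

This condition is vacuous when $u$ is degenerate.

Let $u$ be a nondegenerate solution and $U=\operatorname{int}P(u)$. Then $U\subset P(g)$ and $P(u)\subset\overline U$. So (1) and (3) give $u=u^{**}=u_U$.

Conversely, let $U$ be as in (ii). The function $u_U$ is convex, lower semicontinuous and finite, with $u_U\le g$. Hence it is a subsolution. Let $f$ equal $g^*$ on $\overline U$ and $+\infty$ elsewhere. Then $f$ is proper, convex and lower semicontinuous, and $f^*=u_U$ by (1). Thus $u_U^*=f$. It follows that $U\subset P(u_U)\subset\overline U$, so $\operatorname{int}P(u_U)=U$ and (3) holds. $\square$

Since $(g^{**})^*=g^*$, condition (3) contains the theorem of [13]. If $P(g)$ has empty interior, then every subsolution is degenerate, and (Ob) says only that $u$ is convex and below $g$. Otherwise the envelope is selected as follows.

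**Corollary 1.** *Suppose $P(g)$ has nonempty interior. A supersolution $w$ in $H$ lies above every subsolution if and only if*

$$w(x)-p\cdot x\ \text{ is bounded below for each } p\in\operatorname{int}P(g). \tag{4}$$

*The convex envelope is the only solution that satisfies (4).*

*Proof.* If $w\ge g^{**}$, then (4) holds. If (4) holds, then $\operatorname{int}P(g)\subset\operatorname{int}P(w)$. For $p\in\operatorname{int}P(g)$, Theorem 1 therefore gives

$$w(x)\ge p\cdot x-w^*(p)\ge p\cdot x-g^*(p).$$

Taking the supremum and using (1), we obtain $w\ge g^{**}$. If $w$ is a solution, then also $w\le g^{**}$. $\square$

When $H=\mathbb R^n$ and $g(x)/|x|\to\infty$, we have $P(g)=\mathbb R^n$, and (4) says that $w(x)/|x|\to\infty$. For example, if $g(x)=|x|^2/2$, the nondegenerate solutions are

$$u_U(x)=\tfrac12|x|^2-\tfrac12\operatorname{dist}(x,U)^2 .$$

For this one obstacle, every closed convex set with interior points occurs as a contact set.

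*Proof of Theorem 1.* 1. Let $w$ be a supersolution and $p_0\in\operatorname{int}P(w)$. On a closed ball $B$ centered at $p_0$, the function $w^*$ is Lipschitz, with constant $L$. There are points $p\in\operatorname{int}B$ arbitrarily close to $p_0$ for which

$$w^*(q)\le w^*(p)+y\cdot(q-p)+M|q-p|^2\quad\text{when } |q-p|\le\rho, \tag{5}$$

with $y\in H$ and $M,\rho>0$ depending on $p$. In $\mathbb R^n$, it suffices to maximize $w^*(q)-M|q-p_0|^2$ over $B$, with $M$ large. In a Hilbert space, a proper lower semicontinuous function has a proximal subgradient on a dense subset of its domain [7, Chapter 1, Theorem 3.1]. Applied to $-w^*$, extended by $+\infty$ outside $B$, this gives (5).

Taking $q=p-sy$ in (5) and letting $s\downarrow0$ shows that $|y|\le L$. Put $\ell(x)=p\cdot x-w^*(p)$. For $|q-p|\le\rho$ and all $x$,

$$w(x)\ge q\cdot x-w^*(q)\ge\ell(x)+(q-p)\cdot(x-y)-M|q-p|^2 .$$

Choose $q-p$ in the direction of $x-y$, with length $\min\{\rho,|x-y|/(2M)\}$. We obtain $c>0$ such that

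$$w(x)-\ell(x)\ge c\min\{|x-y|,|x-y|^2\}\quad\text{for all }x. \tag{6}$$

By the definition of $w^*$, we have $\inf(w-\ell)=0$. A minimizing sequence converges to $y$ by (6), so lower semicontinuity gives $w(y)=\ell(y)$. Hence $w-\phi$ has a local minimum at $y$ for $\phi=\ell+c|x-y|^2$. Since $\lambda_1[\phi]=2c$, we conclude that $g(y)\le w(y)=\ell(y)$. Therefore

$$g^*(p_0)\ge p_0\cdot y-\ell(y)\ge w^*(p)-L|p-p_0| .$$

Letting $p\to p_0$ proves (2).

2. Let $w$ be a subsolution that satisfies (2). Suppose $w-\phi$ has a local minimum at $y$, with $\lambda_1[\phi](y)>0$. Put $p=D\phi(y)$ and $\ell(x)=w(y)+p\cdot(x-y)$. By Taylor's formula, there are $a>0$ and $r\in(0,1]$ such that $w-\ell\ge a|x-y|^2$ for $|x-y|\le r$. Convexity then gives $w-\ell\ge ar|x-y|$ for $|x-y|\ge r$. So (6) holds with $c=ar$.

It follows that $p\in\operatorname{int}P(w)$ and $\ell(x)=p\cdot x-w^*(p)$. By (2),

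$$\inf(g-\ell)=w^*(p)-g^*(p)\le0 .$$

Since $g\ge w$, inequality (6) forces a minimizing sequence for $g-\ell$ to converge to $y$. Lower semicontinuity gives $g(y)\le\ell(y)=w(y)$, as required. $\square$

## 3. COMPARISON AND UNIQUENESS IN OPEN SETS

Now let $\Omega$ be any nonempty open subset of $\mathbb R^n$. A locally convex function in $\Omega$ is convex on every segment contained in $\Omega$. It need not lie above its tangent planes elsewhere, so the duality argument of §2 is no longer available.

For a unit vector $\theta$ and $r>0$, call $B_r(x)+\mathbb R\theta$ a *cylinder* and $B_r(x)+[0,\infty)\theta$ a *half-cylinder*. Their *axes* are $x+\mathbb R\theta$ and $x+[0,\infty)\theta$. Along a half-line in $\Omega$, a locally convex function has the asymptotic slope

$$u^\infty(x,\theta)=\lim_{t\to\infty}\frac{u(x+t\theta)}{t}\in(-\infty,\infty].$$

The main tool is the following comparison principle. Its proof closes the section.

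**Theorem 3.** *Let $v$ be a subsolution and $u$ a locally convex supersolution of (Ob) in $\Omega$. Then $v\le u$ in $\Omega$ if and only if the following three conditions hold.*

(a) *$\limsup_{x\to\xi}(v-u)(x)\le0$ for every $\xi\in\partial\Omega$.*

(b) *$v^\infty(x,\theta)\le u^\infty(x,\theta)$ along the axis of every half-cylinder contained in $\Omega$.*

(c) *If $u$ is affine on the axis of a cylinder contained in $\Omega$, then $v\le u$ on that axis.*

If $\Omega$ contains no half-cylinder, for instance if it has finite measure, only (a) remains. In such a set, a solution with $g-u\to0$ at each boundary point must be the largest locally convex minorant of $g$.

The local convexity of $u$ cannot be omitted. Write $x=(x^1,x')$ and, for $n\ge2$, take $\Omega=\{x^1>0,\ |x'|<e^{-x^1}\}$ and $v=g=0$. The function equal to $-x^1$ on the $x^1$ axis and to $0$ elsewhere is a supersolution. It satisfies (a), and (b) and (c) are vacuous, yet it does not lie above $v$.

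**Definition 3.** A *pair* in $\Omega$ consists of two solutions $u,v$ with the same obstacle, such that $u-v\to0$ at every point of $\partial\Omega$. *Uniqueness holds* in a class of pairs if $u=v$ for each pair in the class, whatever the obstacle.

A *cup* is a set which, in some Euclidean coordinates, has the form $\{x^1>h(x')\}$ with $h:\mathbb R^{n-1}\to\mathbb R$ convex. It is a *circular cone* if $h(x')=M|x'|$ with $M>0$.

**Theorem 4.** *Let $\Omega\subset\mathbb R^n$ be open and nonempty.*

(i) *Uniqueness holds for all pairs, in all open subsets of $\Omega$, if and only if $\Omega$ contains no half-cylinder.*

(ii) *It holds for pairs in $\Omega$ with $u-v=o(|x|)$ at infinity if and only if $\Omega$ contains no cylinder.*

(iii) *It holds for pairs in $\Omega$ with $D(u-v)$ bounded if and only if $\Omega$ contains no cylinder and no circular cone.*

(iv) *It holds for pairs in $\Omega$ that extend to finite convex functions on $\mathbb R^n$ if and only if $\Omega$ contains no cylinder and no cup.*

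(v) *If $\Omega$ is convex, it holds for pairs in $C(\overline\Omega)$ if and only if $\Omega$ contains no line and every half-line in $\Omega$ has a translate contained in $\partial\Omega$.*

*Proof.* 1. We first show that the geometric conditions are sufficient. Each excludes cylinders, and the one in (i) passes to open subsets. Suppose $u\ne v$ is a pair. By Theorem 3, after possibly exchanging $u$ and $v$, there is a half-cylinder in $\Omega$ along whose axis

$$u^\infty(x,\theta)<v^\infty(x,\theta). \tag{7}$$

Hence $(v-u)(x+t\theta)\ge ct$ for some $c>0$ and all large $t$. This is impossible in cases (i) and (ii).

In case (iii), let $|D(u-v)|\le L$ almost everywhere. Then $|u-v|\le L\operatorname{dist}(\cdot,\partial\Omega)$. So $\Omega$ contains the balls $B_{ct/L}(x+t\theta)$ for all large $t$, and their union contains a circular cone.

For the last two cases we use [16, Theorem 8.5]. If $f$ is continuous and convex on a closed convex set containing a half-line of direction $\theta$, then $f^\infty(y,\theta)$ is independent of the point $y$ of that set, and

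$$f(y+t\theta)\le f(y)+tf^\infty(y,\theta)\quad\text{for }t\ge0. \tag{8}$$

In case (v), both slopes in (7) can therefore be computed on a half-line in $\partial\Omega$. There $u=v$, which is a contradiction.

In case (iv), let $u,v$ denote the convex extensions, and let $\ell$ support $v$ at $x+T\theta$. For large $T$,

$$D\ell\cdot\theta\ge\frac{v(x+T\theta)-v(x)}{T}>u^\infty(x,\theta).$$

By (8), $u-\ell$ decreases strictly from $+\infty$ to $-\infty$ on every line of direction $\theta$. Thus the convex set $\{u<\ell\}$ is a cup. On this cup $u<v$, so it does not meet $\partial\Omega$. It is connected and contains $x+t\theta$ for large $t$, so it lies in $\Omega$, again a contradiction.

2. We now show that the conditions are necessary. Note that a convex function $u\le g$ which is affine in $x^1$ is a solution, and that a convex obstacle is itself a solution.

If $\Omega$ contains the cylinder $\{|x'|<r\}$, let $u=|x'|-r$. If it contains the cup $\{x^1>h(x')\}$, let $u=h(x')-x^1$. In both cases take $v=g=\max\{u,0\}$. Then $u$ and $v$ differ exactly on the cylinder or the cup, so they form a pair. The first pair belongs to all five classes. The second belongs to class (iv), and to class (iii) when the cup is a circular cone. This proves (ii)–(iv).

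A half-cylinder contains a set $\Omega'=\{|x'|<r,\ x^1>h(x')\}$ with $h(x')=(r^2-|x'|^2)^{-1}$. The functions

$$u=h(x')-x^1,\qquad v=g=0 \tag{9}$$

form a pair in $\Omega'$. This proves (i).

Finally, let $\Omega$ be convex. If it contains a line, then it contains a cylinder, and we are done. Otherwise, suppose that $\Omega$ contains a half-line in the positive $x^1$ direction and $\partial\Omega$ contains none. Then

$$\Omega=\{x'\in\omega,\ x^1>h(x')\},$$

where $\omega$ is open and convex, and $h:\omega\to\mathbb R$ is convex. Every $x\in\overline\Omega$ has $x'\in\omega$, since otherwise the half-line from $x$ in the positive $x^1$ direction would lie in $\partial\Omega$. Hence (9) is a pair in $C(\overline\Omega)$. $\square$

Uniqueness in $C(\overline\Omega)$ does not pass to smaller domains. By (v), it holds in a planar half-strip, but fails in the subset $\Omega'$ used above. For all pairs in one fixed nonconvex set, the condition in (i) is sufficient and the condition in (iv) is necessary. We do not obtain a geometric characterization in that class.

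*Proof of Theorem 3.* The three conditions are clearly necessary. Assume that they hold and that $v>u$ somewhere. After a translation, $v(0)-u(0)=2\delta>0$. Choose an affine function $\ell$ such that $\ell+\delta$ supports $v$ locally at $0$. Then

$$v\ge\ell+\delta\quad\text{on every segment }[0,x]\subset\Omega. \tag{10}$$

Put $f=u-\ell$, so that $f(0)=-\delta$, and define

$$D=\{x\mid [0,x]\subset\Omega,\ f(x)<0\}.$$

1. We show that $D$ is convex, $\overline D\subset\Omega$, and $f=0$ on $\partial D$.

The set $D$ is open. It is star-shaped about $0$, because $f$ is convex on segments in $\Omega$. By (10), $v-u>\delta$ in $D$, so (a) gives $\overline D\subset\Omega$. Since $\overline D$ is also star-shaped, any point of $\overline D$ where $f<0$ belongs to $D$. Hence $f=0$ on $\partial D$.

Given $y,z\in D$, let $S$ be the set of $s\in[0,1]$ for which $[sy,sz]\subset D$. It contains $0$ and is relatively open. If $s\in\overline S$, then $[sy,sz]\subset\overline D\subset\Omega$. On this segment $f$ is convex, and it is negative at the endpoints. So it is negative throughout, and $s\in S$. Thus $S=[0,1]$, and $D$ is convex.

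2. We next examine $f$ at infinity. Let

$$C=\{z\mid tz\in\overline D\text{ for all }t\ge0\}$$

be the recession cone of $\overline D$. It is closed and convex, and $\overline D+C\subset\overline D$. It contains every limit of $x_k/|x_k|$ with $x_k\in\overline D$ and $|x_k|\to\infty$. Since $D$ contains a ball about $0$, each unit vector $\theta\in C$ gives a half-cylinder in $\Omega$ with axis $[0,\infty)\theta$.

If both $\theta$ and $-\theta$ were in $C$, then $\Omega$ would contain a cylinder with axis $\mathbb R\theta$. On this axis $f$ is convex and nonpositive, hence constant. Then $u$ is affine there, and (c) contradicts $v(0)>u(0)$. So $C$ contains no line.

For a unit vector $\theta\in C$, condition (b) and (10) give

$$f^\infty(0,\theta)\ge v^\infty(0,\theta)-D\ell\cdot\theta\ge0 .$$

It follows that

$$f(x)/|x|\to0\quad\text{as }|x|\to\infty\text{ in }\overline D. \tag{11}$$

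Otherwise, since $f\le0$, there would be $c>0$ and $x_k\in\overline D$ with $|x_k|\to\infty$, $f(x_k)\le-c|x_k|$ and $x_k/|x_k|\to\theta\in C$. Convexity and $f(0)<0$ would give $f(tx_k/|x_k|)\le-ct$ for $0\le t\le|x_k|$. In the limit $f^\infty(0,\theta)\le-c$, a contradiction.

3. We now construct a test function. The unit vectors of $C$ have a compact convex hull, which omits $0$ because $C$ contains no line. By separation, there is $q$ with $q\cdot\theta\ge2$ for all these vectors. If $C=\{0\}$, take $q=0$. The function

$$\psi(x)=\sqrt{1+|x|^2}-q\cdot x$$

has a positive definite Hessian, and $\psi(x)\le-|x|/2$ for all sufficiently large $x\in\overline D$. In particular, $A=\sup_{\overline D}\psi$ is finite.

Choose $\eta>0$ with $\eta A<\delta$. By (11), $f-\eta\psi$ attains its minimum over $\overline D$ at some point $y$. This function is at least $-\eta A$ on $\partial D$, and it equals $-\delta-\eta$ at $0$. Hence $y\in D$.

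So $u-\phi$ has a local minimum at $y$, where $\phi=\ell+\eta\psi$ and $\lambda_1[\phi](y)>0$. But $u(y)<v(y)\le g(y)$, which contradicts Definition 1. $\square$

## 4. STOCHASTIC CONTROL INTERPRETATION OF THE SOLUTIONS

In [13, §3.2], equation (Ob) is derived formally from the controlled diffusion in $\mathbb R^n$

$$d\mathbf x(t)=\sqrt2\,\theta(t)\,dW(t),\qquad \mathbf x(0)=x .$$

Here $W$ is a scalar Brownian motion, the control $\theta$ is a progressively measurable unit vector, and stopping at time $\tau$ costs $g(\mathbf x(\tau))$.

We allow all almost surely finite stopping times for which $\mathbf x(\tau)$ is integrable. The mean of $\mathbf x(\tau)$ may then differ from $x$. Charging for this difference through the support function $\sigma_U(z)=\sup_{p\in U}p\cdot z$ produces every nondegenerate solution.

**Theorem 5.** *Let $g:\mathbb R^n\to\mathbb R$ be lower semicontinuous, and let $U\subset P(g)$ be nonempty, open and convex. Then*

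$$u_U(x)=\inf_{\theta(\cdot),\,\tau}\Big\{E[g(\mathbf x(\tau))]+\sigma_U\big(x-E[\mathbf x(\tau)]\big)\Big\}.$$

*Proof.* Call the right side $V(x)$. For $p\in U$ we have $g(y)\ge p\cdot y-g^*(p)$ and $\sigma_U(z)\ge p\cdot z$. So every strategy costs at least $p\cdot x-g^*(p)$, and $V\ge u_U$.

Every finitely supported probability measure $\mu$ is the law of some $\mathbf x(\tau)$. Indeed, by choosing an interval suitably, we can make Brownian motion leave it through the right endpoint with any probability in $(0,1)$. Finitely many such exits select an atom $y$ with probability $\mu(\{y\})$. We then keep $\theta$ fixed along a line through the current position and $y$. By recurrence, the process reaches $y$ in finite time.

Writing $\bar\mu$ for the mean of $\mu$, we conclude that

$$V(x)\le F(x):=\inf_\mu\Big\{\int g\,d\mu+\sigma_U(x-\bar\mu)\Big\},$$

where $\mu$ ranges over these measures. Mixing measures shows that $F$ is convex. Also $u_U\le F\le g$, so $F$ is finite and continuous, and $F^*\ge g^*$.

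Subadditivity of $\sigma_U$ gives $F(z)\le F(0)+\sigma_U(z)$. Hence each $p\in P(F)$ satisfies $p\cdot z\le\sigma_U(z)$ for all $z$, which means that $p\in\overline U$. By (1),

$$F(x)=F^{**}(x)\le\sup_{p\in\overline U}\{p\cdot x-g^*(p)\}=u_U(x).\qquad\square$$

Without the penalty, the value would be $\inf g$, since the process can be stopped at any chosen point. When $g$ is superlinear and $U=\mathbb R^n$, the penalty becomes the constraint $E[\mathbf x(\tau)]=x$, and the value is the convex envelope.

## REFERENCES

1. O. Alvarez, J.-M. Lasry, and P.-L. Lions, *Convex viscosity solutions and state constraints*, J. Math. Pures Appl. **76** (1997), 265–288.
2. I. J. Bakelman, *Convex analysis and nonlinear geometric elliptic equations*, Springer-Verlag, Berlin, 1994.
3. R. J. Berman and B. Berndtsson, *Real Monge–Ampère equations and Kähler–Ricci solitons on toric log Fano varieties*, Ann. Fac. Sci. Toulouse Math. **22** (2013), 649–711.
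4. I. Birindelli, G. Galise, and F. Leoni, *Liouville theorems for a family of very degenerate elliptic nonlinear operators*, Nonlinear Anal. **161** (2017), 198–211.
5. P. Blanc and J. D. Rossi, *Games for eigenvalues of the Hessian and concave/convex envelopes*, J. Math. Pures Appl. **127** (2019), 192–215.
6. I. Capuzzo Dolcetta and A. Vitolo, *Directional ellipticity on special domains: weak maximum and Phragmén–Lindelöf principles*, arXiv:1902.01296.
7. F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski, *Nonsmooth analysis and control theory*, Graduate Texts in Mathematics, vol. 178, Springer-Verlag, New York, 1998.
8. S. Eberle, A. Figalli, and G. S. Weiss, *Complete classification of global solutions to the obstacle problem*, arXiv:2208.03108.
9. I. Ekeland and R. Temam, *Convex analysis and variational problems*, North-Holland, Amsterdam, 1976.
10. F. R. Harvey and H. B. Lawson, Jr., *Dirichlet duality and the nonlinear Dirichlet problem*, Comm. Pure Appl. Math. **62** (2009), 396–443.
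11. T. Jin, C. Mooney, A. Sen, X. Tu, and J. Xiong, *Monotonicity, regularity and classification for the Monge–Ampère obstacle problem*, arXiv:2611.29855.
12. W. Li and R. H. Nochetto, *Two-scale methods for convex envelopes*, arXiv:1812.11519.
13. A. M. Oberman, *The convex envelope is the solution of a nonlinear obstacle problem*, Proc. Amer. Math. Soc. **135** (2007), 1689–1694.
14. A. M. Oberman, *Computing the convex envelope using a nonlinear partial differential equation*, Math. Models Methods Appl. Sci. **18** (2008), 759–780.
15. A. M. Oberman and L. Silvestre, *The Dirichlet problem for the convex envelope*, Trans. Amer. Math. Soc. **363** (2011), 5871–5886.
16. R. T. Rockafellar, *Convex analysis*, Princeton University Press, Princeton, NJ, 1970.
17. F. A. Valentine, *Convex sets*, McGraw-Hill, New York, 1964.
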